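# CONDITIONS FOR EXACT OPTIMALITY OF A COINCIDENCE-BASED GOODNESS OF FIT TEST FOR SPARSE SAMPLE PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sample of size $n$ is used to decide whether a distribution on $m$ symbols is uniform or at total-variation distance at least $\varepsilon$ from uniform. For $\sqrt m\ll n\ll m$, Huang and Meyn found the best trade-off between the exponents of false alarm and missed detection. This determines the optimal error probabilities up to factors $\exp\{o(n^2/m)\}$.

For $\varepsilon>1/2$ we remove these factors. Suppose $(1-\varepsilon)m$ is an integer and $n\le c(\varepsilon)m$, where $c(\varepsilon)>0$ is explicit. Then thresholding the number of distinct symbols is exactly minimax at every false-alarm level, and the minimax error is an occupancy probability. In this statement $c(\varepsilon)$ cannot be increased and the restriction $\varepsilon>1/2$ cannot be dropped. Without integrality, for fixed $\varepsilon>1/2$ and $n=o(m)$, the test is optimal within a factor $1+O(n^2/m^2)$. It is also exactly minimax against alternatives at Rényi divergence at least $\log(m/r)$, for orders in $(0,1]$ and integers $r<m$, under explicit bounds on $n/r$.

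***Index Terms*—** goodness of fit, minimax test, finite-sample optimality, occupancy problem, stochastic ordering

## 1. INTRODUCTION

When there are fewer samples than symbols, the evidence against uniformity comes from repeated observations. Huang and Meyn [1, 2] proved that the coincidence-based test of Paninski [3] has the best possible generalized error exponents. Several other tests share these exponents, and [1] asks for a finer comparison.

In this paper we compare tests by their actual error probabilities at fixed $n$ and $m$. For $\varepsilon>1/2$, under the conditions on $n$ and $m$ given above, we replace the asymptotic converse of [1] by an identity that holds at every false-alarm level. The optimal test is unique apart from its behavior at the threshold. It counts the symbols that appear at least once, whereas the test of [3] counts those that appear exactly once.

The proof rests on a new comparison inequality. If $n\le r$ draws from a distribution are no more likely to be all different than $n$ uniform draws from $r$ symbols, then their number of distinct values is stochastically smaller.

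### 1.1. Problem statement

Let $Z_1,\dots,Z_n$ be i.i.d. on $[m]=\{1,\dots,m\}$, and write $u_r$ for the uniform distribution on $[r]$. The null distribution is $\pi=u_m$. For $\varepsilon\in(0,1)$, the set of alternatives is
$$\Pi_m=\{\mu:\tfrac12\|\mu-\pi\|_1\ge\varepsilon\}.$$
A test $\phi:[m]^n\to[0,1]$ gives the probability of rejecting the null. Define
$$P_F(\phi)=\mathsf E_\pi[\phi],\qquad P_M(\phi,\mu)=\mathsf E_\mu[1-\phi],\qquad P_M(\phi)=\sup_{\mu\in\Pi_m}P_M(\phi,\mu).$$
The minimax probability of missed detection at level $\alpha\in(0,1)$ is
$$P_M^*(\alpha)=\inf\{P_M(\phi):P_F(\phi)\le\alpha\}.$$

Let $D_n$ be the number of distinct symbols in the sample, so that $n-D_n$ counts coincidences. Under $u_r$ it has the occupancy distribution
$$p_r(d)=(r)_d\,S(n,d)\,r^{-n}.$$
Here $(r)_d=r(r-1)\cdots(r-d+1)$, and $S(n,d)$ is a Stirling number of the second kind. We study the test
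$$\phi^{\mathsf D}_\alpha=\mathbb I\{D_n<t\}+\gamma\,\mathbb I\{D_n=t\},$$
where the integer $t$ and $\gamma\in(0,1]$ are determined by $P_F(\phi_\alpha^{\mathsf D})=\alpha$. It satisfies
$$P_M(\phi^{\mathsf D}_\alpha,\mu)=\gamma\,\mathsf P_\mu\{D_n\ge t+1\}+(1-\gamma)\,\mathsf P_\mu\{D_n\ge t\}.\tag{1}$$
The value of (1) at $\mu=u_r$ is
$$\beta_r(\alpha)=(1-\gamma)p_r(t)+\sum_{d>t}p_r(d).$$

### 1.2. Previous results

For a sequence of tests, let $J_F=-\limsup (m/n^2)\log P_F$, and define $J_M$ in the same way. Let $K_n$ be the number of symbols that appear exactly once. Put $\kappa=4\varepsilon^2$ for $\varepsilon<1/2$, and $\kappa=\varepsilon/(1-\varepsilon)$ otherwise.

**Theorem 1.1** (Optimal exponents [1, 2])**.** *Suppose $n=o(m)$, $m=o(n^2)$ and $\tau\in[0,\kappa]$. A threshold test on $K_n$ achieves*
$$J_F=\sup_{\theta\ge0}\{\theta\tau-\tfrac12(e^{2\theta}-1-2\theta)\},$$
$$J_M=\sup_{\theta\ge0}\{\theta(\kappa-\tau)-\tfrac12(e^{-2\theta}-1+2\theta)(1+\kappa)\}.$$
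*No sequence of tests with $P_F\to0$ and at least this $J_F$ has a larger $J_M$.*

The sample complexity has since been determined up to constant factors, for small error probabilities [4], unequal error probabilities [5], and general null distributions [6]. For $\varepsilon\to0$, sharp leading constants are given in [7], and the limiting minimax risk in [8, 9]. These results do not identify an exactly minimax test at finite $n$.

The test $\phi^{\mathsf D}_\alpha$ is the classical empty-cell test [10]. For $n\le m$ it is equivalent to the empirical total-variation test of [4]. The law of $D_n$ is known to be monotone under majorization [11, 4]. That fact does not compare the members of $\Pi_m$ with $u_r$, since a distribution with more than $r$ support points never majorizes $u_r$.

## 2. MAIN RESULTS

For $\lambda\in[0,1)$ define
$$\psi(\lambda)=\sum_{k\ge0}\frac{\lambda^k}{(k+1)(k+2)}=\frac{\lambda+(1-\lambda)\log(1-\lambda)}{\lambda^2}.$$
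This function increases from $\psi(0)=1/2$ to $1$.

**Theorem 2.1** (Exact trade-off)**.** *Suppose $\varepsilon>1/2$ and $r=(1-\varepsilon)m$ is an integer.*

*(i) If $n<r$ and $\psi(n/r)\le\varepsilon$, then for every $\alpha\in(0,1)$,*
$$P_M^*(\alpha)=P_M(\phi^{\mathsf D}_\alpha)=\beta_r(\alpha).\tag{2}$$
*Every test with $P_F\le\alpha$ that attains this value equals $\phi^{\mathsf D}_\alpha$ outside $\{D_n=t\}$.*

*(ii) For arbitrary $n$, the same conclusions hold at each level $\alpha$ whose threshold satisfies $t\le(2-1/\varepsilon)r$.*

The condition in (i) reads $n\le c(\varepsilon)m$, where
$$c(\varepsilon)=(1-\varepsilon)\psi^{-1}(\varepsilon)\ge(1-\varepsilon)(2\varepsilon-1).$$
For $\varepsilon=3/4$ it covers every $n\le m/5$.

The uniqueness statement separates tests that have equal exponents. Under (i), consider the test $\mathbb I\{K_n\le n-k\}$ with $6\le k\le n$. It accepts a sample with one symbol of multiplicity $k-1$ and no other repeats, for which $D_n=n-k+2$. It rejects a sample in which $k$ observations form pairs (with one triple if $k$ is odd), for which $D_n=n-\lceil k/2\rceil$ is larger. This test is therefore strictly suboptimal at its own level.

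**Corollary 2.2** (No integrality assumption)**.** *Let $r=\lceil(1-\varepsilon)m\rceil$. Suppose $\lambda=n/r<1$ and $\psi(\lambda)\le1-r/m$. Then for every $\alpha\in(0,1)$,*
$$(1-\lambda^2)\,\beta_r(\alpha)\le P_M^*(\alpha)\le P_M(\phi^{\mathsf D}_\alpha)\le\beta_r(\alpha).$$

For fixed $\varepsilon>1/2$ and $n=o(m)$, the hypotheses hold for all large $m$. The factor $\exp\{o(n^2/m)\}$ left open by Theorem 1.1 thus becomes $1+O(n^2/m^2)$, uniformly in $\alpha$.

Theorem 2.1(i) and the corollary are derived from the following inequality.

**Theorem 2.3** (Comparison inequality)**.** *Let $n\le r$ be positive integers and let $\mu$ have finite support. If $\mathsf P_\mu\{D_n=n\}\le p_r(n)$, then*
$$\mathsf P_\mu\{D_n\ge d\}\le\mathsf P_{u_r}\{D_n\ge d\}\quad\text{for all }d.\tag{3}$$

The condition in Theorem 2.1(i) is asymptotically necessary for a statement that covers all levels.

**Theorem 2.4** (Sharpness)**.** *Fix $\varepsilon\in(0,1)$. Let $n,m\to\infty$ with $r=(1-\varepsilon)m$ an integer, $n^2/m\to\infty$, and $n/r\to\lambda\in[0,1)$. If $\psi(\lambda)>\varepsilon$, then for all large $n$ there is a level $\alpha$ with*
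$$\beta_r(\alpha)<P_M^*(\alpha)<P_M(\phi^{\mathsf D}_\alpha).$$

For other divergences, exact optimality extends to small separations. Let $H_\rho(\mu)=(1-\rho)^{-1}\log\sum_j\mu_j^\rho$, and let $H_1$ be the Shannon entropy. The Rényi divergence of order $\rho$ of $\mu$ from $\pi$ is $\log m-H_\rho(\mu)$.

**Theorem 2.5** (Rényi and Kullback–Leibler alternatives)**.** *Let $n<r<m$ be positive integers and $\lambda=n/r$. Replace $\Pi_m$ by $\{\mu:H_\rho(\mu)\le\log r\}$. The conclusions of Theorem 2.1(i) hold in each of the following cases:*

*(i) $0<\rho<1$ and $-\rho\log(1-\lambda)\le\lambda$;*

*(ii) $\rho=1$ and $\lambda\le1/\log r-1/(r-1)$.*

The order $\rho=1/2$ gives separation in Hellinger distance, and there $n\le0.79\,r$ suffices.

For total variation with $\varepsilon\le1/2$ we do not identify the minimax test. The method still gives a finite-sample achievability bound, in which $m/r$ may tend to $1+\kappa$ when $n=o(m)$.

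**Proposition 2.6.** *Let $\varepsilon\in(0,1)$, and let $r$ be an integer with $2n\le r<m$ and $m/r\le1+4\varepsilon^2(1+2n/m)^{-2}$. Then $P_M(\phi^{\mathsf D}_\alpha)\le\beta_r(\alpha)$ for every $\alpha\in(0,1)$.*

## 3. PROOF

The converse applies the Neyman–Pearson argument to the mixture of alternatives used in [1]. Most of the work goes into showing that $u_r$ is the worst alternative for $\phi^{\mathsf D}_\alpha$. A tangent-line inequality bounds the product $\prod_j(1+\theta\mu_j)$ at one value of $\theta$. This bounds the probability of no coincidence, which by Theorem 2.3 controls the whole law of $D_n$.

Given $r$ and $\lambda\in(0,1)$, write
$$s=\frac{\lambda}{1-\lambda},\qquad L=\log(1+s)=-\log(1-\lambda),\qquad x_j=r\mu_j.$$
Then $\lambda<L<s$ and $\sum_jx_j=r$. The next three lemmas are proved at the end of the section.

**Lemma 3.1.** *Suppose $t\le r<m$, and every distribution that is uniform on $r$ symbols is an alternative. If $P_F(\phi)\le\alpha$, then $P_M(\phi)\ge\beta_r(\alpha)$. Equality requires $\phi=\phi^{\mathsf D}_\alpha$ outside $\{D_n=t\}$.*

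**Lemma 3.2.** *Let $\lambda=n/r<1$. Then $\mathsf P_\mu\{D_n=n\}\le p_r(n)$ whenever*
$$\sum_j\log(1+sx_j)\le rL.\tag{4}$$

**Lemma 3.3.** *Let $\lambda=t/r<1$. If $\sum_jx_j/(1+sx_j)\le r(1-\lambda)$, then the inequality in (3) holds for all $n$ and all $d\le t+1$.*

*Proof of Theorem 2.1.* By (1) and Lemma 3.1, it suffices to prove (3) at $d=t$ and $d=t+1$ for each $\mu\in\Pi_m$. Since $r/m=1-\varepsilon$, membership in $\Pi_m$ means
$$\sum_{j=1}^m(1-\varepsilon-x_j)_+\ge r\varepsilon.\tag{5}$$

(i) Let $\lambda=n/r$ and $C=(L-\lambda)/(1-\varepsilon)$. The condition $\psi(\lambda)\le\varepsilon$ rearranges to $\lambda+C\ge s$. For all $x\ge0$,
$$\log(1+sx)\le L+\lambda(x-1)-C(1-\varepsilon-x)_+ .$$
Indeed, for $x\ge1-\varepsilon$ the right side is the tangent at $x=1$ to the concave left side. For $x\le1-\varepsilon$ it equals $(\lambda+C)x\ge sx$. Summing over $j$ and using (5) gives
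$$\sum_j\log(1+sx_j)\le m(L-\lambda)+\lambda r-m\varepsilon(L-\lambda)=rL.$$
Lemma 3.2 and Theorem 2.3 now give (3).

(ii) Let $\lambda=t/r$ and $C=\lambda(1-\lambda)/(1-\varepsilon)$. The condition on $t$ rearranges to $(1-\lambda)^2+C\ge1$. The same two cases show that
$$\frac{x}{1+sx}\le\lambda(1-\lambda)+(1-\lambda)^2x-C(1-\varepsilon-x)_+ .$$
By (5), the sum over $j$ is at most $r\lambda(1-\lambda)+r(1-\lambda)^2=r(1-\lambda)$. Now apply Lemma 3.3. □

*Proof of Corollary 2.2.* Since $1-r/m\le\varepsilon$, the upper bound follows from Theorem 2.1(i) at separation $1-r/m$. Every distribution that is uniform on $r-1$ symbols lies in $\Pi_m$, so Lemma 3.1 gives $P_M^*(\alpha)\ge\beta_{r-1}(\alpha)$. Finally, for $1\le d\le n$,
$$\frac{p_{r-1}(d)}{p_r(d)}=\Big(1-\frac dr\Big)\Big(1-\frac1r\Big)^{-n}\ge(1-\lambda)e^\lambda\ge1-\lambda^2.\qquad\square$$

We turn to the comparison inequality. Let $\mu$ have $M$ support points, and put $q_i=\mathsf P_\mu\{D_i=i\}$, with $q_0=1$. Then
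$$G(z):=\prod_j(1+\mu_jz)=\sum_{i=0}^Mq_i\frac{z^i}{i!}.$$
Define $b_i=q_{i+1}/q_i>0$ for $i<M$, and $b_i=0$ for $i\ge M$. The corresponding sequence for $u_r$ is $a_i=(1-i/r)_+$.

For a sequence $c$ with entries in $[0,1]$, let $Y^c$ be the Markov chain that starts at $0$, moves from $i$ to $i+1$ with probability $c_i$, and otherwise stays at $i$. Under $u_r$, $D_n$ has the law of $Y^a_n$.

**Lemma 3.4.** *The sequence $b$ is convex and nonincreasing. There is $i_0\in\{1,\dots,r\}$ such that $b_i\le a_i$ for $i<i_0$, while $b_i/a_i$ exceeds $1$ and is increasing for $i_0\le i<r$.*

**Lemma 3.5.** *For all $n$ and $d$, $\mathsf P_\mu\{D_n\ge d\}\le\mathsf P\{Y^b_n\ge d\}$. If $b_i\le a_i$ for all $i<d$, then also $\mathsf P\{Y^b_n\ge d\}\le\mathsf P\{Y^a_n\ge d\}$.*

**Lemma 3.6.** *Let $1\le d\le n$, suppose $a_i,b_i>0$ for $i<d$, and put $\delta_i=\log(b_i/a_i)$. Then $\mathsf P\{Y_n^b\ge d\}\le\mathsf P\{Y_n^a\ge d\}$ whenever*
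$$\sum_{i<d}\delta_i+(n-d)\max_{i<d}\delta_i\le0.\tag{6}$$

*Proof of Theorem 2.3.* We may assume $1\le d\le n$. If $d\le i_0$, then Lemma 3.5 gives (3).

If $d>i_0$, then $b_i>0$ for all $i<r$. By Lemma 3.4, $\max_{i<d}\delta_i=\delta_{d-1}\le\delta_k$ for $d\le k<n$. The left side of (6) is therefore at most
$$\sum_{i<n}\delta_i=\log\frac{q_n}{p_r(n)}\le0,$$
and Lemmas 3.5 and 3.6 give (3). □

The remaining proofs use the *pattern* of a sample. This is the partition of the sample indices into blocks that carry the same symbol.

*Proof of Theorem 2.4.* We first find, for large $n$, a distribution $\mu\in\Pi_m$ with
$$\mathsf P_\mu\{D_n\ge n-1\}>p_r(n)+p_r(n-1).\tag{7}$$

Suppose $\lambda>0$. Give mass $h=(1-1/m)/(r-1)$ to each of $r-1$ symbols, and spread mass $1/m$ evenly over the other $N=m-r+1$. This distribution is at distance $\varepsilon$ from $\pi$. A pattern with $d\in\{n-1,n\}$ blocks has at least $n-2$ singletons, so its probability is at least
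$$\sum_{l=0}^{n-2}\binom{n-2}{l}(r-1)_{d-l}\,h^{n-l}\,(N)_l\,(mN)^{-l}.$$
Divide by its probability $(r)_dr^{-n}$ under $u_r$. Since $rh=1+\varepsilon/(r-1)$, the $l$th term tends to
$$(1-\lambda)e^{\varepsilon\lambda}\frac1{l!}\Big(\frac{(1-\varepsilon)\lambda}{1-\lambda}\Big)^l .$$
These limits sum to $\exp\{\lambda^2(\psi(\lambda)-\varepsilon)/(1-\lambda)\}>1$. Fatou's lemma gives (7).

Suppose $\lambda=0$, so that $\varepsilon<1/2$. Starting from $\pi$, move mass $\varepsilon$ evenly from $\lceil m/2\rceil$ symbols to the others. Then $b_0=1$ and $1-b_1=\sum_j\mu_j^2=(1+4\varepsilon^2+o(1))/m$. Convexity gives $b_i\ge1-i(1-b_1)$, and hence
$$\log q_n\ge-(1+4\varepsilon^2+o(1))\frac{n^2}{2m}.$$
The right side of (7) equals $p_r(n)\big(1+\binom n2/(r-n+1)\big)$. Its logarithm is $-(1+o(1))n^2/(2m(1-\varepsilon))$. Since $(1+4\varepsilon^2)(1-\varepsilon)=1-\varepsilon(1-2\varepsilon)^2<1$, (7) follows.

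Now average $\mu^n$ over all permutations of the alphabet. By Muirhead's inequality [13], the averaged probability of a sequence is nondecreasing in its vector of symbol counts, in the majorization order. The two smallest count vectors in that order are those with $D_n=n$ and $D_n=n-1$. So the test that accepts exactly on $\{D_n\ge n-1\}$ is a Neyman–Pearson test against this mixture.

At the level $\alpha_0$ of that test, (7) gives $P_M^*(\alpha_0)>\beta_r(\alpha_0)$. The function $P_M^*$ is nonincreasing and $\beta_r$ is continuous. Hence $P_M^*(\alpha)>\beta_r(\alpha)$ for some $\alpha$ slightly below $\alpha_0$, at which $t=n-2$ and $0<\gamma<1$.

It remains to improve on $\phi^{\mathsf D}_\alpha$. Let $E$ be the pattern whose only non-singleton block is $\{1,2,3\}$. Let $E'$ be the pattern whose non-singleton blocks are $\{1,2\}$ and $\{3,4\}$. Both have $n-2$ blocks, so they are equally likely under $\pi$. For small $\eta>0$, $\phi'=\phi^{\mathsf D}_\alpha+\eta(\mathbb I_E-\mathbb I_{E'})$ is therefore a test of level $\alpha$. For every distribution $\nu$,
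$$P_M(\phi^{\mathsf D}_\alpha,\nu)-P_M(\phi',\nu)=\frac\eta2\sum\nu_i\nu_j(\nu_i-\nu_j)^2\,\nu_{k_1}\cdots\nu_{k_{n-4}}\ge0,\tag{8}$$
where the sum is over distinct indices.

If $\nu$ is a worst alternative for $\phi^{\mathsf D}_\alpha$, its error exceeds $\beta_r(\alpha)$. It thus has at least $n-2$ support points. It is not uniform on its support, since it would then have at most $r$ support points and, by Lemma 3.5, error at most $\beta_r(\alpha)$. So (8) is strict at every worst alternative. Compactness of $\Pi_m$ gives $P_M(\phi')<P_M(\phi^{\mathsf D}_\alpha)$. □

*Proof of Theorem 2.5.* As in Theorem 2.1(i), it suffices to verify (4).

(i) Put $A=(\lambda-\rho L)/(1-\rho)\ge0$ and $B=(L-\lambda)/(1-\rho)>0$. Then $A+B=L$ and $A+\rho B=\lambda$, so $A<s$. The function $\Delta(x)=Ax+Bx^\rho-\log(1+sx)$ satisfies $\Delta(0)=\Delta(1)=\Delta'(1)=0$. Moreover,
$$x^{1-\rho}(1+sx)\Delta'(x)=\rho B(1+sx)+(A-s)x^{1-\rho}+Asx^{2-\rho}$$
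is strictly convex. It vanishes at $1$ and, by Rolle's theorem, at a point of $(0,1)$. Its signs are therefore $+,-,+$, which gives $\Delta\ge0$ on $[0,\infty)$. Since $\sum_jx_j^\rho\le r$, (4) follows.

(ii) The function $1/\log x-1/(x-1)$, extended continuously at $1$, is decreasing because $x\log^2x\le(x-1)^2$. For $0<x\le r$ and $0\le w\le\lambda$ it is thus at least $w$. Equivalently, $\log x\le(x-1)/(1+w(x-1))$. Consequently
$$Lx-(L-\lambda)x\log x-\log(1+sx)=\int_0^\lambda\frac{wx}{1-w}\Big[\frac{x-1}{1+w(x-1)}-\log x\Big]dw\ge0,$$
where the identity is checked by differentiating in $\lambda$. Since $x_j\le r$ and $\sum_jx_j\log x_j=r(\log r-H_1(\mu))\ge0$, (4) follows. □

*Proof of Proposition 2.6.* Let $\lambda=n/r$ and $\theta=rs\le2n$. For $\mu\in\Pi_m$ put $\nu=(m\pi+\theta\mu)/(m+\theta)$. Pinsker's inequality gives
$$\sum_j\log(1+\theta\mu_j)=m\log\Big(1+\frac\theta m\Big)-m\,\mathrm{KL}(\pi\|\nu)\le m\log\Big(1+\frac\theta m\Big)-\frac{2m\varepsilon^2\theta^2}{(m+\theta)^2}.$$
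Since $\log(1+x)-x/(1+x)\le x^2/2$ for $x\ge0$, we also have
$$m\log\Big(1+\frac\theta m\Big)-rL=\int_r^m\Big[\log\Big(1+\frac\theta y\Big)-\frac{\theta}{y+\theta}\Big]dy\le\frac{\theta^2}2\Big(\frac1r-\frac1m\Big).$$
The hypothesis on $m/r$ now yields (4). Apply Lemma 3.2, Theorem 2.3 and (1). □

It remains to prove the lemmas. Lemmas 3.2 and 3.3 come last because they depend on Lemma 3.4.

*Proof of Lemma 3.1.* Let $\bar\mu^n$ be the average of the product laws of all distributions that are uniform on $r$ symbols. As in [1], its likelihood ratio to $\pi^n$ is $\ell(D_n)$, where
$$\ell(d)=(m/r)^n\,(r)_d/(m)_d.$$
We have $\ell(d)>\ell(t)>0$ for $1\le d<t$, and $\ell(d)<\ell(t)$ for $d>t$. So $(\phi^{\mathsf D}_\alpha-\phi)(\ell(D_n)-\ell(t))\ge0$ pointwise. Its expectation under $\pi$ is
$$\mathsf E_{\bar\mu^n}[1-\phi]-\beta_r(\alpha)-\ell(t)(\alpha-P_F(\phi))\le P_M(\phi)-\beta_r(\alpha).$$
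Both claims follow, since every sequence has positive probability under $\pi$. □

*Proof of Lemma 3.4.* We use differentiation, as in the classical proof of Newton's inequalities [13]. Let $i\le M-2$. All roots of $G$ are real and negative, so Rolle's theorem gives
$$G^{(i)}(z)=q_i\prod_{l=1}^{M-i}(1+y_lz),\qquad y_l>0.$$
Put $\sigma_k=\sum_ly_l^k$. Comparing coefficients gives
$$b_i=\sigma_1,\qquad b_{i+1}=\frac{\sigma_1^2-\sigma_2}{\sigma_1},\qquad b_{i+2}=\frac{\sigma_1^3-3\sigma_1\sigma_2+2\sigma_3}{\sigma_1^2-\sigma_2}.$$
By the Cauchy–Schwarz inequality,
$$b_i-2b_{i+1}+b_{i+2}=\frac{2(\sigma_1\sigma_3-\sigma_2^2)}{\sigma_1(\sigma_1^2-\sigma_2)}\ge0.$$
For $i\ge M-1$ the second difference equals $b_i\ge0$. So $b$ is convex. It is nonincreasing because it is eventually zero.

On $\{0,\dots,r\}$, the sequence $b_i-a_i$ is convex and vanishes at $0$. It is therefore increasing from the first index at which it is positive. Take $i_0$ to be that index, or $r$ if there is none. The claim about $b_i/a_i$ follows because $a_i$ is positive and decreasing for $i<r$. □

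*Proof of Lemma 3.5.* We claim that, given any pattern of positive probability with $k$ blocks, the next observation is a new symbol with probability at most $b_k$. For $k=0$ this is immediate.

For $k\ge1$, label the support so that $\mu_1\le\dots\le\mu_M$. Write $k$-subsets of the support as increasing tuples $T=(j_1<\dots<j_k)$. These form a distributive lattice under coordinatewise minimum and maximum.

Let $n_1,\dots,n_k$ be the block sizes. Given the pattern, the set of observed symbols has law proportional to $w(T)f(T)$, where
$$w(T)=\prod_{l=1}^k\mu_{j_l},\qquad f(T)=\sum_{\omega}\prod_{l=1}^k\mu_{j_{\omega(l)}}^{\,n_l-1},$$
and $\omega$ ranges over the permutations of $[k]$. Both $f(T)$ and $\mu(T)$ are nondecreasing on the lattice, and $w(T\vee T')\,w(T\wedge T')=w(T)\,w(T')$.

The FKG inequality [12] states that nondecreasing functions on a finite distributive lattice are nonnegatively correlated under any log-supermodular weight. Writing $\mathsf E_w$ for expectation under the normalized weight $w$, we obtain
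$$\frac{\mathsf E_w[(1-\mu(T))f(T)]}{\mathsf E_w[f(T)]}\le\mathsf E_w[1-\mu(T)]=\frac{q_{k+1}}{q_k}=b_k.$$
The left side is the conditional probability of a new symbol, so the claim holds.

Now drive the pattern and $Y^b$ by the same independent uniform variables on $[0,1]$. Each count increases when the current variable falls below its conditional probability of increasing. If the counts are equal and $D$ increases, then so does $Y^b$. If $D$ is smaller, it cannot overtake $Y^b$ in one step. Thus $D_n\le Y_n^b$ for all $n$. The second assertion follows by coupling $Y^b$ and $Y^a$ in the same way until $Y^a$ reaches $d$. □

*Proof of Lemma 3.6.* Let $k=n-d$, and put $c_i=a_ie^{v\delta_i}\in(0,1]$ for $v\in[0,1]$. The number of idle steps of $Y^c$ before it reaches $d$ has generating function
$$\Phi(z)=\prod_{i<d}\frac{c_i}{1-(1-c_i)z}=\sum_{l\ge0}\Phi_lz^l .$$
Hence $Q:=\mathsf P\{Y_n^c\ge d\}=[z^k]\,\Phi(z)/(1-z)$, where $[z^k]$ extracts a coefficient. Differentiation gives
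$$c_i\frac{\partial Q}{\partial c_i}=[z^k]\frac{\Phi(z)}{1-(1-c_i)z}=\Phi_k+W_i,\qquad W_i:=[z^k]\frac{(1-c_i)z\,\Phi(z)}{1-(1-c_i)z}\ge0.$$
Also $\sum_{i<d}W_i=[z^k]\,z\Phi'(z)=k\Phi_k$. By (6),
$$\frac{dQ}{dv}=\sum_{i<d}\delta_i(\Phi_k+W_i)\le\Phi_k\Big(\sum_{i<d}\delta_i+k\max_{i<d}\delta_i\Big)\le0.$$
Comparing $v=1$ with $v=0$ proves the lemma. □

*Proof of Lemma 3.2.* For $0\le i\le r$ put $R_i=q_ir^i/(r)_i$. Then $R_0=1$ and $R_{i+1}=R_ib_i/a_i$ for $i<r$. Suppose that $R_n>1$, which forces $i_0<n$.

By Lemma 3.4, $R$ is nonincreasing on $\{0,\dots,i_0\}$. On $\{i_0,\dots,r\}$ it is increasing and convex, because its increments $R_i(b_i/a_i-1)$ are positive and increasing. Therefore
$$R_i\ge R_n+(i-n)(R_{n+1}-R_n),\qquad0\le i\le r.$$
For $i\ge i_0$ this follows from convexity. For $i<i_0$, the left side is at least $R_{i_0}$ and the right side is at most $R_{i_0}$.

Let $X$ be binomial with parameters $r$ and $\lambda$, so that $\mathsf E[X]=n$. Then
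$$\prod_j(1+sx_j)=G(rs)\ge\sum_{i=0}^r\binom riR_is^i=(1+s)^r\,\mathsf E[R_X]\ge(1+s)^rR_n>e^{rL}.$$
This contradicts (4). Hence $R_n\le1$, as claimed. □

*Proof of Lemma 3.3.* Put $\theta=rs=t/(1-\lambda)$ and $F=G'(\theta)/G(\theta)$. The hypothesis says that $F\le1-\lambda$. Let $X$ take the value $i$ with probability $q_i\theta^i/(i!\,G(\theta))$. Then $\mathsf E[X]=\theta F\le t$ and $\mathsf E[b_X]=F$.

By Lemma 3.4, the linear interpolation of $b$ is convex and nonincreasing. Jensen's inequality gives $b_t\le F\le a_t$. Since $b_0=a_0$, convexity gives $b_i\le a_i$ for all $i\le t$. Now apply Lemma 3.5. □

## 4. CONCLUSION

For $\varepsilon>1/2$, $(1-\varepsilon)m$ an integer, and $n\le c(\varepsilon)m$, the whole trade-off between false alarm and missed detection is given by two occupancy distributions. It is attained by counting distinct symbols. Two questions remain open:

(i) For $\varepsilon\le1/2$, or for $n/m$ above $c(\varepsilon)$, this test need not be minimax at every level. The level constructed in Theorem 2.4 is close to one, and Theorem 2.1(ii) shows that exact optimality can persist at lower levels. We have not determined the full set of levels at which it persists, or the minimax test outside that set.

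(ii) The sample-size conditions in Theorem 2.5 are proved only to be sufficient. Their sharp form is not determined here.
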